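# Counting Hidden Variables in Multivariate Response Regression: Failure of the Eigenvalue Ratio and the Minimax Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing, Ning and Xu remove hidden variables from a sparse multivariate regression by projecting out principal components of penalized residuals. They choose the number $K$ of components by an eigenvalue ratio and show that it is not underestimated. We study how far this guarantee can be improved. There are $n$ samples, $m\to\infty$ responses and $p\to\infty$ features, of which $s=o(n/\log p)$ are active. The $K=o(m\wedge n)$ hidden variables are Gaussian given the design, and the errors are Gaussian and homoscedastic.

Take first a standard Gaussian design with $p\ge4n$ and a fixed number of pervasive hidden variables independent of it. With the theoretical tuning, the ratio rule is consistent when $s\log p\le cn/\sqrt{m\wedge n}$. We construct an example in which it overestimates $K$ once $s\log p\ge Cn/\sqrt{m\wedge n}$. The extra component is the signal itself, and the final estimator is asymptotically no better than zero.

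We then study the smallest factor strength, relative to a known error variance, at which any method can recover $K$ under arbitrary confounding. If $s\log p=o(\sqrt{mn})$, the threshold is $\sqrt{m/n}$, including the constant, for every design. If $s\log p\gg\sqrt{mn}$, the design is standard Gaussian and $\log s=o(\log p)$, it is $2s\log p/n$, and adaptation to $s$ is impossible. For bounded $K$ and polynomially bounded signals, a polynomial-time greedy algorithm attains the first threshold under a sparse eigenvalue condition, at a logarithmic cost in the allowed sparsity.

## 1. Introduction

A method that adjusts for hidden variables must decide how many there are. In factor models it is common to err on the high side, since a superfluous component should capture only noise. We show that this reasoning can fail after a high-dimensional regression, and we study when the correct number can be found.

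We use the model of Bing, Ning and Xu [4], written for the data matrices:
$$
Y=X\Psi+ZB+E,\qquad Z=XA+W. \tag{1.1}
$$
Only $Y\in\mathbb R^{n\times m}$ and $X\in\mathbb R^{n\times p}$ are observed. The matrix $\Psi$ has at most $s$ nonzero rows, $B\in\mathbb R^{K\times m}$ has rank $K$, and $A\in\mathbb R^{p\times K}$ describes the confounding. The target in [4] is $\Theta=\Psi P_B^\perp$, where $P_B^\perp$ projects onto the orthogonal complement of the row space of $B$. Put $d=m\wedge n$. The following assumption is in force throughout.

**Assumption 1.** The matrices $X,W,E$ are independent, and $X$ may be deterministic. The rows of $W$ are i.i.d. $N(0,\Sigma_W)$ with $\Sigma_W\succ0$, and the entries of $E$ are i.i.d. $N(0,\tau^2)$. As $n\to\infty$, we have $m,p\to\infty$, $s\ge1$, $s\log p=o(n)$ and $K=o(d)$.

Let $\Lambda_1\ge\dots\ge\Lambda_K$ be the nonzero eigenvalues of $B^T\Sigma_WB$. The HIVE procedure of [4] fits a penalized regression, projects $Y$ away from the leading $K$ principal components of the residuals, and regresses again. Its error bounds take $K$ as known. For unknown $K$, [4] proposes to maximize the ratio of consecutive residual eigenvalues. Theorem 12 there gives $\widehat K\ge K$ when $\Lambda_1\asymp\Lambda_K\asymp m$ and the first fit is accurate. It leaves open whether $\widehat K=K$, how much an overestimate can cost, and how small $\Lambda_K$ may be.

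### 1.1. Our contributions

**Failure of the ratio rule.** Consider a standard Gaussian design with $p\ge4n$, fixed $K$, $\Lambda_1\asymp\Lambda_K\asymp m$ and no confounding. Theorems 1 and 2 show that the ratio rule, tuned as in [4], stops being uniformly consistent at
$$
s\log p\asymp n/\sqrt{m\wedge n}.
$$
Additional responses therefore reduce the sparsity it tolerates, down to $s\log p\asymp\sqrt n$. Beyond this point our example makes the relative error of HIVE at least $1-o(1)$. If $m\gtrsim n$, supplying one component too many has the same effect for every $s\ge1$. Proposition 3 shows that no rule based only on the group-lasso residuals, at this or a larger penalty, can reliably detect a further hidden variable of strength $cms\log p/n$.

**The minimax threshold.** Theorems 4 and 5 show that $K$ can be recovered at far smaller strengths. For known $\tau$, a standard Gaussian design and $s\le p^\beta$ with $\beta<1/2$, the critical value of $\Lambda_K/\tau^2$ has order
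$$
\max\Big\{\sqrt{m/n},\ 2s\log p/n\Big\}. \tag{1.2}
$$
When the first term dominates, it is the exact threshold, for every design. When the second dominates and $\log s=o(\log p)$, it is the exact threshold for the Gaussian design. The upper bound uses an exhaustive search and places no restriction on $X$, $A$, $\Lambda_1$ or the size of $\Psi$.

**Computation.** Theorem 7 replaces the search by forward selection on a function of the outlying singular values. Suppose that a sparse eigenvalue condition holds, $K$ is bounded and the signals are polynomially bounded. The only cost is then that $s$ is multiplied by $O\{\log(es)\log(m+n)\}$.

### 1.2. Related literature

The ratio rule is due to Lam and Yao [12] and Ahn and Horenstein [1]. The closest result to ours is Theorem 12 of [4], and Lee and Ning [13] use the same rule and justification for generalized linear models. Our example is compatible with that theorem and shows that its conclusion cannot be made two-sided.

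Overestimating the number of factors is harmless in several other problems. This holds for panel regression [15] and, by recent work of Liao, Tong, Wang and Xiu [14], for factor-augmented regression, where the extra components are governed by noise. In our example they are governed by shrinkage bias.

Without covariates, $\sqrt{m/n}$ is the phase transition of [2]. Counting eigenvalues above the noise edge attains it [11], and consistent detection below it is impossible [17, 18]. The second term of (1.2) comes from detection in sparse regression with unknown variance [10]. Theorem 4 adapts the truncated second moment arguments of [10, 18, 20]. What is new is that these two obstructions determine the threshold even when $p\gg n$, $\Psi$ has rank as large as $s$, and the confounding is arbitrary. We know of no earlier procedure that reaches (1.2) in this setting.

The greedy analysis builds on those of Natarajan [16] and Das and Kempe [6] for least squares, and is related to rank-aware selection [8]. Here the quantity to be controlled is the $(K+1)$th singular value of the residual matrix, with $K$ unknown.

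### 1.3. Outline

Section 2 treats rules based on penalized residuals. Section 3 gives lower bounds for all procedures, and Section 4 gives the two estimators. Section 5 lists the remaining gaps. Proofs are in the appendices.

### 1.4. Notation

We write $\sigma_i(\cdot)$ for the $i$th largest singular value and $\|\cdot\|$ for the Euclidean or operator norm. The sum of the row norms of $\Delta$ is $\|\Delta\|_{\ell_1/\ell_2}$. The columns of $X$ are $X_j$, and $X_T$ collects those with $j\in T$. The projection onto their span is $P_T$, and
$$
R_T=(I-P_T)Y.
$$
Let $\mathcal E=WB+E$, whose rows have covariance $\Sigma_{\mathcal E}=B^T\Sigma_WB+\tau^2I$. Let $\alpha=s\log p/n$. A *standard Gaussian* matrix has i.i.d. $N(0,1)$ entries. "With high probability" means with probability tending to one. All results hold along arbitrary sequences of models satisfying their hypotheses, and hence uniformly.

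## 2. Selection of $K$ from penalized residuals

### 2.1. The procedure

The first step of HIVE computes
$$
(\widehat\Psi,\widehat L)\in\arg\min_{\Psi,L}\ \frac1n\|Y-X(\Psi+L)\|_F^2+\lambda_1\|\Psi\|_{\ell_1/\ell_2}+\lambda_2\|L\|_F^2 \tag{2.1}
$$
and the residuals $R=Y-X(\widehat\Psi+\widehat L)$. We allow $\lambda_2=\infty$, which gives the group lasso. The ratio rule is
$$
\widehat K_{\rm ratio}=\arg\max_{1\le j\le\lfloor d/2\rfloor}\ \sigma_j(R)/\sigma_{j+1}(R).
$$
Let $\widehat P_r$ project onto the leading $r$ right singular vectors of $R$. With $r$ components and $\lambda_3>0$, HIVE returns
$$
\widetilde\Theta_r\in\arg\min_\Theta\ \frac1n\|Y(I-\widehat P_r)-X\Theta\|_F^2+\lambda_3\|\Theta\|_{\ell_1/\ell_2}. \tag{2.2}
$$
Put $Q=\{I+XX^T/(n\lambda_2)\}^{-1}$. The choice of $\lambda_1$ in Theorem 4 of [4], with failure probability $1/p$, is
$$
\lambda_1^\circ=\frac4n\max_j\|QX_j\|\Big(\sqrt{\operatorname{tr}\Sigma_{\mathcal E}}+2\sqrt{\|\Sigma_{\mathcal E}\|\log p}\Big).
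$$

**Assumption 2.** The design is standard Gaussian with $p\ge4n$. The number $K\ge1$ is fixed, $A=0$, $\tau=1$, and $c_0m\le\Lambda_K\le\Lambda_1\le m/c_0$ for a constant $c_0\in(0,1]$.

Constants in this section and its proofs depend only on $K$ and $c_0$.

### 2.2. An example and the sparsity threshold

**Example 1.** Let $u_1,\dots,u_K,v\in\mathbb R^m$ be orthonormal. Let $S$ be a set of $s$ features and $\theta=s^{-1/2}\mathbf 1_S$. Under Assumption 2, take
$$
\Sigma_W=I_K,\qquad B=\sqrt m\,(u_1,\dots,u_K)^T,\qquad \Psi=\Theta=\sqrt m\,\theta v^T.
$$

All active rows point along $v$, so their shrinkage errors add up in that direction.

**Theorem 1.** *In Example 1 there is a constant $C$ such that, with high probability, the following hold simultaneously for all $\zeta\ge1$, $\lambda_2\in(0,\infty]$ and $\lambda_1,\lambda_3>0$.*

*(a) If $\lambda_1\ge\lambda_1^\circ/\zeta$ and $s\log p\ge C\zeta^4n/\sqrt d$, then $\widehat K_{\rm ratio}\ge K+1$.*

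*(b) If $\lambda_1\ge\lambda_1^\circ/\zeta$, then for every $r\ge K+1$,*
$$
\frac{\|\widetilde\Theta_r-\Theta\|_{\ell_1/\ell_2}}{\|\Theta\|_{\ell_1/\ell_2}}\ \ge\ 1-\frac{C\zeta^4\,n}{d\,s\log p}.
$$
*The same bound holds in Frobenius norm.*

*(c) If $\lambda_1\le\lambda_1^\circ/\zeta$, then $\|R\|_F^2\le Cnm\log p/\zeta^2$.*

Under the conditions of (a), the relative error of HIVE with $\widehat K_{\rm ratio}$ components is thus at least $1-d^{-1/2}$.

**Remark 1 (The example is otherwise favourable).** It has no confounding, pervasive factors and $n^{-1}\|X\Psi\|^2\asymp m$, so it satisfies Assumption 2 of [4]. If $\log m=o(n)$ and $\lambda_2$ is large, it also satisfies the hypotheses of Theorem 12 there. With the true $K$, Theorems 6 and 7 of [4] then give a relative error tending to zero.

**Remark 2 (Other tuning parameters).** Theorem 1 covers data-dependent tuning. Take $\zeta=\log p$ and suppose $s\ge Cn\log^3p/\sqrt d$. Then every pair $(\lambda_1,\lambda_2)$ either overestimates $K$ or has $\|R\|_F^2=o(nm)$. In the second case the first step fits almost all of the noise, since $\|\mathcal E\|_F^2\asymp nm$.

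For the theoretical tuning, the condition in (a) is sharp up to a constant.

**Theorem 2.** *Under Assumption 2, let $\Psi$ be any matrix with at most $s$ nonzero rows. Let $\lambda_2\in(0,\infty]$ be deterministic and $\lambda_1=\lambda_1^\circ$. There is a constant $c>0$ such that $\widehat K_{\rm ratio}=K$ with high probability whenever $s\log p\le cn/\sqrt d$.*

### 2.3. Other rules based on the residuals

One could replace the ratio by an eigenvalue threshold or a permutation test, or refit the selected features to remove shrinkage. These variants share a limitation.

**Proposition 3.** *Let $\lambda_2=\infty$ and $\mu=c\,m\,s\log p/n$, with $c>0$ a small constant. Modify Example 1 in two ways:*

1. *replace $\Psi$ by $\sqrt\mu\,\theta v^T$;*
2. *set $\Psi=0$ and add an independent standard normal hidden variable with loading $\sqrt\mu\,v$.*

*Then $Y$ has the same law in both models. In each, with high probability, $\widehat\Psi=0$ for all $\lambda_1\ge\lambda_1^\circ$. Hence no function of these residuals, with or without refitting, is consistent for the number of hidden variables in both models.*

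For $m\asymp n$ this barrier lies at strength of order $s\log p$. We shall see that constant strength suffices.

## 3. Minimax lower bounds

Fix $\tau$, the design or its law, and a sequence $1\le K_{\max}=o(d)$. Let $\mathcal P(s,\mu)$ consist of the models (1.1) with at most $s$ nonzero rows in $\Psi$, with $0\le K\le K_{\max}$, and with $\Lambda_K\ge\mu\tau^2$ if $K\ge1$. Define
$$
\mathcal R(s,\mu)=\inf_{\widehat K}\ \sup_{\mathbb P\in\mathcal P(s,\mu)}\mathbb P(\widehat K\ne K).
$$

For the second bound below, start from any $K-1<K_{\max}$ hidden variables independent of $X$. Take a unit vector $u$ orthogonal to their loadings and a number $\rho\ge0$.

- Under $\mathbb P_+$ there is one more independent standard normal hidden variable, with loading $\tau\sqrt\mu\,u$, and $\Psi=\rho e_1u^T$.
- Under $\mathbb P_S$ there is no further hidden variable, and $\Psi=(\rho e_1+\tau\sqrt{\mu/s}\,\mathbf 1_S)u^T$. Here $S$ is an $s$-subset of $\{2,\dots,p\}$.

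**Theorem 4.** *Fix $\varepsilon\in(0,1)$.*

*(a) For every design, $\liminf\mathcal R\big(s,(1-\varepsilon)\sqrt{m/n}\big)\ge\sqrt\varepsilon/4$.*

*(b) Let the design be standard Gaussian, let $s\le p^\beta$ for a fixed $\beta\in(0,1/2)$, and put*
$$
\mu=2(1-\varepsilon)\big(\sqrt{1-\beta}-\sqrt\beta\big)^2\,\frac{s\log p}{n}.
$$
*Then the total variation distance between $\mathbb P_+$ and the uniform mixture of the $\mathbb P_S$ tends to zero. In particular, taking $\rho=0$, $\liminf\mathcal R(s,\mu)\ge1/2$.*

**Remark 3 (No adaptation to the sparsity).** Under $\mathbb P_+$ the matrix $\Psi$ has at most one nonzero row. If $s\to\infty$ and $s\log p\gg\sqrt{mn}$, Theorem 5 below, applied with sparsity one, recovers $K$ under $\mathbb P_+$. Yet any estimator that is uniformly consistent over the $\mathbb P_S$ is wrong under $\mathbb P_+$ with probability tending to one. This is so even if all hidden variables under $\mathbb P_S$ are pervasive.

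The failure extends to $\Theta$, which is zero under $\mathbb P_+$ and has Frobenius norm at least $\rho$ under every $\mathbb P_S$.

## 4. Estimation of $K$

### 4.1. Attaining the threshold

We count the singular values above the noise edge that no $s$ features can remove. Put
$$
a=\tau^2\big(\sqrt n+\sqrt m+d^{1/4}\big)^2,\qquad
\widehat K_{\rm ex}=\min_{|T|\le s}\#\{i:\sigma_i^2(R_T)>a\}.
$$
For an integer $q\ge1$, let $\bar\mu(q)$ be the larger root of
$$
n\mu+m/\mu=2\sqrt{mn}+2q\log p. \tag{4.1}
$$
With $g=\sqrt{m/n}$ and $x=q\log p/n$, this root is $g+x+\sqrt{x^2+2gx}$.

**Theorem 5.** *For every design and every fixed $\varepsilon\in(0,1)$, we have $\widehat K_{\rm ex}=K$ with high probability, uniformly over $\mathcal P\big(s,(1+\varepsilon)\bar\mu(s)\big)$.*

Call $\mu_*$ the *exact threshold* if, for every fixed $\varepsilon\in(0,1)$, the risk $\mathcal R(s,(1+\varepsilon)\mu_*)$ tends to zero and $\mathcal R(s,(1-\varepsilon)\mu_*)$ stays bounded away from zero. Theorems 4 and 5 and the formula for $\bar\mu$ give the following.

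**Corollary 6.**

*(a) If $s\log p=o(\sqrt{mn})$, the exact threshold is $\sqrt{m/n}$ for every design. Under Assumption 1 this applies whenever $m\gtrsim n$.*

*(b) For the standard Gaussian design, if $\sqrt{mn}=o(s\log p)$ and $\log s=o(\log p)$, the exact threshold is $2s\log p/n$.*

*(c) For the standard Gaussian design and $s\le p^\beta$ with fixed $\beta<1/2$, the upper and lower bounds both have order (1.2). If $\log s=o(\log p)$, they differ by a factor of at most $(3+\sqrt5)/2+o(1)$.*

In case (a), the threshold is the same as if $\Psi$ and $AB$ were known.

### 4.2. A polynomial-time algorithm

**Algorithm 1** (Forward selection on outlying singular values). The inputs are $X$, $Y$, $\tau$, a budget $q$ and a margin $\delta\in(0,1)$.

1. Set $w=20\tau^2(\sqrt{mn}+q\log p)$, $h=\delta w$ and
$$
\Phi(T)=\sum_i\phi_i(T),\qquad \phi_i(T)=\log\Big\{1+\frac{(\sigma_i^2(R_T)-a-h)_+}{w+h}\Big\}.
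$$
2. Start from $T_0=\emptyset$. For $t=0,\dots,q-1$, set $T_{t+1}=T_t\cup\{j\}$, where $j$ minimizes $\Phi(T_t\cup\{j\})$.
3. Return $\widehat K_{\rm gr}=\#\{i:\sigma_i^2(R_{T_q})>a+2h\}$.

The algorithm uses $O(pq)$ singular value decompositions. The truncation in $\Phi$ discards the noise bulk. The logarithm limits the number of steps that can be spent fitting strong hidden variables.

**Theorem 7.** *Fix $\varepsilon\in(0,1)$ and $0<\delta\le\varepsilon^2/200$, and let $q\log p=o(n)$. Suppose that, with high probability, for some $\kappa\in(0,1]$ and $M\ge1$,*
$$
X_U^TX_U\succeq\kappa\max_j\|X_j\|^2\,I\succ0\quad\text{for all }|U|\le2q,\qquad \|Y\|^2\le\tau^2e^M.
$$
*If*
$$
q\ \ge\ \frac{8sM(K+1+\log s)}{\kappa\delta^2} \tag{4.2}
$$
*and either $K=0$ or $\Lambda_K\ge(1+\varepsilon)\bar\mu(q)\tau^2$, then $\widehat K_{\rm gr}=K$ with high probability.*

For the standard Gaussian design one may take $\kappa=1/2$, by (C.1) and a union bound. If $\|X\Psi+ZB\|/\tau$ is polynomially bounded in $m+n$, then $M=O\{\log(m+n)\}$.

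The algorithm attains the exact threshold $\sqrt{m/n}$ whenever (4.2) is met with $q\log p=o(n\wedge\sqrt{mn})$. When $m\gtrsim n$, every budget with $q\log p=o(n)$ has $\bar\mu(q)\sim\sqrt{m/n}$, so a generous budget costs nothing.

**Remark 4 (Unknown noise level).** Suppose $m/n\to\gamma\in(0,\infty)$. Let $\widehat\tau$ match the median singular value of $Y$ to its Marchenko–Pastur value, as in [9]. Since $Y-E$ has rank at most $s+K=o(n)$, interlacing gives $\widehat\tau/\tau\to1$ in probability.

Theorems 5 and 7 remain true with $\tau^2$ replaced in the estimators by $(1+\xi)\widehat\tau^2$, for a small constant $\xi=\xi(\varepsilon,\gamma)>0$. This multiplies $a,w,h$, all of order $n\tau^2$, by a factor in $[1,1+2\xi]$. Each inequality involving them in Appendix B.5 either improves or has slack of order $n\tau^2$.

## 5. Discussion

On the event $\widehat K=K$, the bounds of [4] for known $K$ apply unchanged. Under their respective conditions, either estimator of Section 4 can therefore replace the ratio rule in HIVE.

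Several questions remain. We do not determine the exact constant when the two terms of (1.2) are comparable. The lower bound for the second term requires $s\le p^\beta$ with $\beta<1/2$. We do not know whether the factor $M(K+1+\log s)$ in (4.2) is needed by polynomial-time methods. Finally, our positive results assume homoscedastic Gaussian errors, whereas the one-sided guarantee of [4] also covers heteroscedastic sub-Gaussian errors.

## Appendix A. A deterministic guarantee for greedy selection

**Theorem 8.** *Let $X$ and $Y$ be arbitrary. Run step 2 of Algorithm 1 with any $a,w>0$, $\delta\in(0,1)$ and $h=\delta w$. Let $|S|\le s$, $\kappa\in(0,1]$ and $M\ge1$, and let $\mathcal U=\{S\cup T:|T|\le q\}$. Assume that*

*(i) $\sigma_{K+1}^2(R_S)\le a$ and $\log(1+\|Y\|^2/w)\le M$;*

*(ii) $X_U^TX_U\succeq\kappa\max_j\|X_j\|^2I\succ0$ for all $U\in\mathcal U$;*

*(iii) either $YY^T\succeq(a-w)I$, or $R_U^TR_U\succeq(a-w)I$ for all $U\in\mathcal U$.*

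*If (4.2) holds, then $\sigma_{K+1}^2(R_{T_q})\le a+2h$.*

*Proof.* Each $\sigma_i(R_T)$ is nonincreasing in $T$. The main claim is that, for $|T|\le q$,
$$
\Phi(T)-\min_j\Phi(T\cup\{j\})\ \ge\ \frac{\kappa\delta}{2s}\sum_{i>K}\big(1-e^{-\phi_i(T)}\big). \tag{A.1}
$$
If $S\subseteq T$, the right side is zero by (i). Assume otherwise and put $U=S\cup T$.

*Step 1: shifting the spectrum.* Let $b=a-w$. If $YY^T\succeq bI$, set $\widetilde Y=(YY^T-bI)^{1/2}$. Otherwise $b>0$ and $R_U^TR_U\succeq bI$, and we set
$$
\widetilde Y=P_UY+R_U\{I-b(R_U^TR_U)^{-1}\}^{1/2}.
$$
For $T\subseteq V\subseteq U$ let $\widetilde R_V=(I-P_V)\widetilde Y$. In the first case $\widetilde R_V\widetilde R_V^T=R_VR_V^T-b(I-P_V)$. In the second, $\widetilde R_V^T\widetilde R_V=R_V^TR_V-bI$. In both cases,
$$
\big(\sigma_i^2(\widetilde R_V)-w\big)_+=\big(\sigma_i^2(R_V)-a\big)_+\quad\text{for all }i.
$$
With $w'=w+h$, it follows that $\Phi(V)=\sum_i\log_+\{\sigma_i^2(\widetilde R_V)/w'\}$ and $\sigma_{K+1}^2(\widetilde R_U)\le w$.

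*Step 2: the gain from one feature.* Write $\widetilde R=\widetilde R_T$. Let $N$ be the positive part of $\widetilde R\widetilde R^T/w'-I$, and let $D=N(I+N)^{-1}$. Then $\Phi(T)=\log\det(I+N)$, and $D$ has eigenvalues $d_i=1-e^{-\phi_i(T)}$.

For $j\in S\setminus T$, let $z_j$ be the unit vector along $(I-P_T)X_j$ and put $J=I-z_jz_j^T$. Then $\widetilde R_{T\cup\{j\}}=J\widetilde R$ and $J\widetilde R\widetilde R^TJ\preceq w'(I+JNJ)$. Therefore
$$
\Phi(T\cup\{j\})\le\log\det(I+JNJ)=\Phi(T)+\log(1-z_j^TDz_j)\le\Phi(T)-z_j^TDz_j.
$$
The Gram matrix of $(I-P_T)X_{S\setminus T}$ is a Schur complement of $X_U^TX_U$, so it obeys the lower bound in (ii). Hence $\sum_{j\in S\setminus T}z_jz_j^T\succeq\kappa\Pi$, where $\Pi=P_U-P_T$. Some $j$ thus gains at least $\kappa\operatorname{tr}(D\Pi)/s$.

*Step 3: bounding the trace.* Take $r>K$ with $d_r>0$. Since $\sigma_{K+1}^2(\widetilde R_U)\le w$, the leading $r$-dimensional right singular space of $\widetilde R$ contains a subspace of dimension $r-K$ on which
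$$
\|\widetilde R_Ux\|^2\le w\|x\|^2\le(w/w')\|\widetilde Rx\|^2.
$$
The decomposition $\widetilde Rx=\Pi\widetilde Rx+\widetilde R_Ux$ is orthogonal, so $\|\Pi\widetilde Rx\|^2\ge(\delta/2)\|\widetilde Rx\|^2$ on this subspace. Let $\Pi_r$ project onto the leading $r$ left singular vectors of $\widetilde R$. Then $\operatorname{tr}(\Pi_r\Pi)\ge(\delta/2)(r-K)$. Since $D=\sum_r(d_r-d_{r+1})\Pi_r$, we obtain $\operatorname{tr}(D\Pi)\ge(\delta/2)\sum_{i>K}d_i$. This proves (A.1).

*Step 4: counting the steps.* We have $\phi_i\le M$, and $1-e^{-\phi}\ge\phi/(2M)$ on $[0,M]$. By (A.1), each step multiplies $(\Phi-KM)_+$ by at most $1-\kappa\delta/(4sM)$. Also $\sigma_{K+s+1}(Y)\le\sigma_{K+1}(R_S)$, so $\Phi(\emptyset)\le(K+s)M$. After
$$
q_1=\lceil4sM\log s/(\kappa\delta)\rceil
$$
steps we therefore have $\Phi\le(K+1)M$.

Suppose that $\sigma_{K+1}^2(R_{T_q})>a+2h$. Then $1-e^{-\phi_{K+1}}\ge h/(w+2h)\ge\delta/3$ at every step, so every step gains at least $\kappa\delta^2/(6s)$. As $\Phi\ge0$, this forces $q-q_1\le6sM(K+1)/(\kappa\delta^2)$, contradicting (4.2). ∎

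## Appendix B. Main proofs

For B.1–B.3, put $\omega=\{1+p/(n\lambda_2)\}^{-1}$. On the event of Lemma 1(i), simultaneously for all $\lambda_2$,
$$
\tfrac15I\preceq\omega Q^{-1}\preceq3I,\qquad \lambda_1^\circ\asymp\omega\sqrt{m\log p/n}. \tag{B.1}
$$
Minimizing (2.1) over $L$, as in Lemma 1 of [4], gives
$$
R=Q(Y-X\widehat\Psi),\qquad
\widehat\Psi\in\arg\min_\Psi\ \frac1n\|Q^{1/2}(Y-X\Psi)\|_F^2+\lambda_1\|\Psi\|_{\ell_1/\ell_2}. \tag{B.2}
$$
Write $\widehat\psi_j\in\mathbb R^m$ for the $j$th row of $\widehat\Psi$. The optimality conditions imply
$$
\|R^TX_j\|\le\frac{n\lambda_1}2,\qquad \widehat\psi_j=\frac{2\|\widehat\psi_j\|}{n\lambda_1}R^TX_j. \tag{B.3}
$$

### B.1. Proof of Theorem 1: overestimation and loss of the signal

Let $\Xi=(W,X\theta)$ and $O=(u_1,\dots,u_K,v)$. Then $\Xi$ is an $n\times(K+1)$ standard Gaussian matrix, and $Y=H+E$ with $H=\sqrt m\,\Xi O^T$. With high probability, Lemma 1(i)–(ii) holds and
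$$
\Xi^T\Xi\asymp nI,\qquad \|E\|^2\lesssim\frac{nm}d,\qquad
\|\Xi^TX_j\|^2\lesssim n\log p+\frac{n^2}s\mathbf 1\{j\in S\}\quad\text{for all }j. \tag{B.4}
$$
The first two bounds follow from (C.1). For the third, condition on $X_j$, which is independent of $W$ and of $X\theta-\theta_jX_j$, and take a union bound. In particular $\|Y\|_F^2\lesssim nm$. This event does not involve the tuning parameters, and the rest of the proof is deterministic.

Part (c) follows from (B.1) and (B.3), because
$$
\|R\|_F^2\le5p^{-1}\|X^TR\|_F^2\le5n^2\lambda_1^2/4.
$$

Now let $\lambda_1\ge\lambda_1^\circ/\zeta$. Comparing the objective in (B.2) with its value at zero gives
$$
\|X\widehat\Psi\|_F^2\lesssim nm,\qquad
\|\widehat\Psi\|_{\ell_1/\ell_2}\lesssim\omega m/\lambda_1\lesssim\zeta\sqrt{nm/\log p}.
$$
Lemma 1(ii) then yields $\|\widehat\Psi\|_F\lesssim\zeta\sqrt m$.

We use the standard representation of a group lasso fit as a weighted ridge fit. Substituting (B.3) into $Y=Q^{-1}R+X\widehat\Psi$ gives
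$$
R=\omega\,\Omega^{-1}Y,\qquad
\Omega=\omega Q^{-1}+\frac{2\omega}{n\lambda_1}\sum_j\|\widehat\psi_j\|X_jX_j^T\ \succeq\ \tfrac15I.
$$
By (B.1), (B.4) and $s\log p\le n$,
$$
\|\Xi^T\Omega\,\Xi\|\lesssim n+\frac{\zeta}{\sqrt{nm\log p}}\Big(n\log p\,\|\widehat\Psi\|_{\ell_1/\ell_2}+\frac{n^2}{\sqrt s}\|\widehat\Psi\|_F\Big)\lesssim\frac{\zeta^2n}{\sqrt\alpha}.
$$
For $y$ in the column space of $\Xi$, the Cauchy–Schwarz inequality gives
$$
\|y\|^4\le(y^T\Omega y)(y^T\Omega^{-1}y)\lesssim\zeta^2\alpha^{-1/2}\|y\|^3\|\Omega^{-1}y\|.
$$
Consequently,
$$
\|\Omega^{-1}Hx\|\gtrsim\zeta^{-2}\sqrt{\alpha nm}\,\|O^Tx\|\quad\text{for all }x,\qquad
\|\Omega^{-1}E\|\lesssim\sqrt{nm/d}. \tag{B.5}
$$

Put $\varsigma_j=\sigma_j(\Omega^{-1}Y)/\sqrt{nm}$. Since $H$ has rank $K+1$, Weyl's inequality and (B.5) give
$$
\varsigma_1\le C',\qquad \varsigma_{K+1}\ge c'\zeta^{-2}\sqrt\alpha-C'd^{-1/2},\qquad \varsigma_{K+2}\le C'd^{-1/2}.
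$$
The hypothesis of (a) is $\alpha\sqrt d\ge C\zeta^4$. It implies $\varsigma_{K+1}\gtrsim\zeta^{-2}\sqrt\alpha$, so
$$
\max_{j\le K}\frac{\varsigma_j}{\varsigma_{j+1}}\lesssim\frac{\zeta^2}{\sqrt\alpha},\qquad
\frac{\varsigma_{K+1}}{\varsigma_{K+2}}\gtrsim\frac{\sqrt{\alpha d}}{\zeta^2}.
$$
For $C$ large the second ratio exceeds the first. This proves (a).

For (b), let $r\ge K+1$ and let $x$ be a unit vector with $\widehat P_rx=0$. Then
$$
\|\Omega^{-1}Yx\|\le\sigma_{K+2}(\Omega^{-1}Y)\le\|\Omega^{-1}E\|,
$$
so $\|\Omega^{-1}Hx\|\le2\|\Omega^{-1}E\|$. By (B.5), $|v^Tx|^2\lesssim\zeta^4/(\alpha d)$. Hence
$$
\|\widehat P_rv\|\ge\|\widehat P_rv\|^2\ge1-C\zeta^4/(\alpha d).
$$
Multiplying a candidate in (2.2) on the right by $I-\widehat P_r$ does not increase the loss. It strictly decreases the penalty unless the candidate is unchanged. Thus $\widetilde\Theta_r\widehat P_r=0$. Every row of $\Theta$ is a multiple of $v$, so each row of $\widetilde\Theta_r-\Theta$ has norm at least $\|\widehat P_rv\|$ times that of the corresponding row of $\Theta$. ∎

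### B.2. Proof of Theorem 2: consistency below the threshold

Let $\Delta=\widehat\Psi-\Psi$ and let $S$ be the row support of $\Psi$. By (B.2) and Lemma 1(iii),
$$
\frac1n\|Q^{1/2}X\Delta\|_F^2\le\frac{\lambda_1}2\big(3\|\Delta_{S\cdot}\|_{\ell_1/\ell_2}-\|\Delta_{S^c\cdot}\|_{\ell_1/\ell_2}\big).
$$
Thus $\|\Delta\|_{\ell_1/\ell_2}\le4\sqrt s\|\Delta\|_F$. Since $\alpha\to0$, Lemma 1(ii) gives $\|\Delta\|_F\lesssim\|X\Delta\|_F/\sqrt n$. Substituting back and using (B.1), we get $\|X\Delta\|_F^2\lesssim\alpha nm$.

We have $R=Q(\mathcal E-X\Delta)$, so $\sigma_j(R)\asymp\omega\,\sigma_j(\mathcal E-X\Delta)$. Put $\varsigma_j=\sigma_j(R)/(\omega\sqrt{nm})$. By (C.1) and Weyl's inequality,
$$
\varsigma_1\asymp\varsigma_K\asymp1,\qquad \varsigma_{K+1}\lesssim\sqrt\alpha+d^{-1/2}.
$$
Let $i=\lfloor d/2\rfloor+1$ and $j=\lceil d/8\rceil$, so that $i+j-1\le3d/4$ for large $n$. Write $\mathcal E=G\Sigma_{\mathcal E}^{1/2}$ with $G$ standard Gaussian. Applying (C.1) to an $(m\vee n)\times(i+j-1)$ submatrix of $G$ or $G^T$ gives $\sigma_{i+j-1}(\mathcal E)\gtrsim\sqrt{nm/d}$. On the other hand,
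$$
\sigma_j(X\Delta)\le\|X\Delta\|_F/\sqrt j=o\big(\sqrt{nm/d}\big).
$$
Hence $\varsigma_i\gtrsim d^{-1/2}$.

The ratio at $K$ is therefore $\gtrsim(\sqrt\alpha+d^{-1/2})^{-1}$, and every other admissible ratio is $\lesssim1+\sqrt{\alpha d}$. The former is larger once $(\sqrt\alpha+d^{-1/2})^2\sqrt d$ is below a small constant. This holds for large $n$ if $\alpha\sqrt d\le c$. ∎

### B.3. Proof of Proposition 3: rules based on residuals

The vector $X\theta$ is standard Gaussian and independent of $(W,E)$, so the two laws of $Y$ agree. Zero is the unique group lasso solution if $\max_j\|Y^TX_j\|<n\lambda_1/2$.

In the second model $Y=\mathcal E$, and Lemma 1(iii) gives this inequality. In the first model, (B.4) bounds the additional term by
$$
\sqrt\mu\,\max_j|X_j^TX\theta|\lesssim n\sqrt{\mu/s}=\sqrt{c\,nm\log p}.
$$
By (B.1), this is below $n\lambda_1^\circ/4$ when $c$ is small. Thus $R=Y$ with high probability in both models. ∎

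### B.4. Proof of Theorem 4: lower bounds

Scale so that $\tau=1$.

*Part (a).* Take $\Psi=0$, $A=0$ and $\mu=(1-\varepsilon)\sqrt{m/n}$. Under $\mathbb P_0$ let $Y=E$. Under the mixture $\mathbb P_1$ let $Y=\sqrt\mu\,Wu^T+E$, with $W\sim N(0,I_n)$ and $u$ uniform on $\{\pm m^{-1/2}\}^m$.

Let $\bar{\mathcal L}$ be the contribution to $d\mathbb P_1/d\mathbb P_0$ from $\|W\|^2\le(1+\varepsilon)n$. Then $\mathbb E_0\bar{\mathcal L}\to1$. With primes denoting independent copies,
$$
\begin{aligned}
\mathbb E_0\bar{\mathcal L}^2
&\le\mathbb E\big[\mathbf 1\{\|W\|^2\le(1+\varepsilon)n\}\,e^{\mu\langle u,u'\rangle\langle W,W'\rangle}\big]\\
&\le\mathbb E\,e^{(1+\varepsilon)n\mu^2\langle u,u'\rangle^2/2}
\le\{1-(1+\varepsilon)(1-\varepsilon)^2\}^{-1/2}\le\varepsilon^{-1/2}.
\end{aligned}
$$
The third inequality holds because $\sqrt m\langle u,u'\rangle$ is $1$-sub-Gaussian. If an estimator has worst-case error probability $e$, the Cauchy–Schwarz inequality on $\{\widehat K=1\}$ gives $1-e\le\varepsilon^{-1/4}\sqrt e+o(1)$. Hence $\liminf e\ge\sqrt\varepsilon/4$.

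*Part (b).* Subtracting $\rho X_1u^T$ from $Y$ reduces the problem to $\rho=0$. Put $y=Yu$. The matrix $Y(I-uu^T)$ is independent of $(X,y)$ and has the same law in all the models, so it can be discarded. In every model $y\sim N(0,(1+\mu)I_n)$, and under $\mathbb P_+$ it is independent of $X$.

For $J\subseteq S$, let $\mathcal L_J$ be the likelihood ratio of $(X_J,y)$ under $\mathbb P_S$ against $\mathbb P_+$. It depends on $J$ but not on $S$. Moreover,
$$
\mathcal L_\emptyset=1,\qquad \frac{d\mathbb P_S}{d\mathbb P_+}=\mathcal L_S,\qquad
\mathbb E_+[\mathcal L_{S'}\mid X_S,y]=\mathcal L_{S\cap S'}. \tag{B.6}
$$
For $J\neq\emptyset$, $\mathcal L_J$ is the likelihood ratio, against independence, of $n$ standard bivariate normal pairs with squared correlation $\varrho_J^2=\mu|J|/\{s(1+\mu)\}$.

Let $r=n\mu/(2s\log p)$ and $t=\sqrt{\beta/r}$. Both are constants. Since $\mu\to0$, a Gaussian integral gives, uniformly in $J$,
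$$
\mathbb E_S\mathcal L_J^{\,t}=\big\{(1-\varrho_J^2)^{t}(1-t^2\varrho_J^2)\big\}^{-n/2}\le p^{(1+o(1))\,t(1+t)r|J|}.
$$
As $(\sqrt r+\sqrt\beta)^2<1-\beta$, we can choose $b$ with $r+2\sqrt{r\beta}<b<1-2\beta$. Then $tb-t(1+t)r>\beta$. By Markov's inequality there is $\beta'>\beta$ such that $\mathbb P_S(\mathcal L_J>p^{b|J|})\le p^{-\beta'|J|}$ for large $n$. The event
$$
\mathcal G_S=\{\mathcal L_J\le p^{b|J|}\text{ for all }J\subseteq S\}
$$
therefore fails under $\mathbb P_S$ with probability at most $(1+p^{-\beta'})^s-1\to0$.

Let $\bar{\mathcal L}$ be the average of $\mathcal L_S\mathbf 1_{\mathcal G_S}$ over $S$. Then $\mathbb E_+\bar{\mathcal L}\to1$. For independent uniform $S,S'$, (B.6) gives
$$
\mathbb E_+\bar{\mathcal L}^2\le\mathbb E\,p^{b|S\cap S'|}\le\Big(1+\frac{s\,p^b}{p-1}\Big)^s\to1,
$$
where we used $\mathbb P(J\subseteq S')\le\{s/(p-1)\}^{|J|}$. So $\bar{\mathcal L}\to1$ in $L^1(\mathbb P_+)$, and the same holds for the untruncated likelihood ratio. ∎

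### B.5. Proofs of Theorems 5 and 7: upper bounds

Scale so that $\tau=1$, condition on $X$, and let $S$ be the row support of $\Psi$. The matrix $R_S$ is the sum of $(I-P_S)E$ and a matrix of rank at most $K$. By (C.1), with high probability,
$$
\sigma_{K+1}^2(R_S)\le\|E\|^2\le a=(\sqrt m+\sqrt n)^2+o(\sqrt{mn}). \tag{B.7}
$$
Thus $\widehat K_{\rm ex}\le K$. If $K\ge1$, Lemma 3 with $q=s$ gives $\widehat K_{\rm ex}\ge K$. This proves Theorem 5.

For Theorem 7, note that (4.2) implies $q\ge s$ and that
$$
2h\le(\varepsilon^2/5)(\sqrt{mn}+q\log p).
$$
Lemma 3 therefore gives $\widehat K_{\rm gr}\ge K$. For the reverse inequality we apply Theorem 8. Its conditions (i) and (ii) follow from (B.7) and the hypotheses. To check (iii), observe that for large $n$,
$$
a-w\le(m\vee n)-16\sqrt{mn}-20q\log p.
$$

Suppose $m\ge n$. Choose $m-s-K$ orthonormal vectors orthogonal to the rows of $\Psi$ and $B$, and collect them in $V$. Then $YV=EV$ is standard Gaussian. By (C.1), with high probability,
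$$
\lambda_{\min}(YY^T)\ge\big(\sqrt{m-s-K}-2\sqrt n\big)_+^2\ge m-5\sqrt{mn}.
$$

Suppose $m<n$. By (C.1)–(C.3) and $\Sigma_{\mathcal E}\succeq I$, with high probability every $|T|\le q$ satisfies
$$
\begin{aligned}
\lambda_{\min}(R_{S\cup T}^TR_{S\cup T})
&\ge(\sqrt n-2\sqrt m)_+^2-\big(2\sqrt m+\sqrt{2q+K}+\sqrt{2q\log p}\big)^2\\
&\ge n-13\sqrt{mn}-16q\log p.
\end{aligned}
$$

Condition (iii) holds in both cases, and Theorem 8 gives $\widehat K_{\rm gr}\le K$. ∎

## Appendix C. Technical lemmas

We use the following bounds from [7]. If $G$ is an $N\times k$ standard Gaussian matrix with $k\le N$, and $t\ge0$, then each of
$$
\sigma_1(G)\le\sqrt N+\sqrt k+t,\qquad \sigma_k(G)\ge\sqrt N-\sqrt k-t \tag{C.1}
$$
holds with probability at least $1-e^{-t^2/2}$.

### C.1. The Gaussian design

**Lemma 1.** *Let $X$ be standard Gaussian with $p\ge4n$. The following hold with high probability.*

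*(i) $(p/5)I\preceq XX^T\preceq3pI$, and $n/2\le\|X_j\|^2\le2n$ for all $j$.*

*(ii) For all $\Delta\in\mathbb R^{p\times m}$,*
$$
\|\Delta\|_F\le4\|X\Delta\|_F/\sqrt n+36\sqrt{\log p/n}\,\|\Delta\|_{\ell_1/\ell_2}.
$$

*(iii) For a given deterministic $\lambda_2$, $\max_j\|\mathcal E^TQX_j\|\le n\lambda_1^\circ/4$.*

*Proof.* Part (i) follows from (C.1) and $\log p=o(n)$.

Theorem 1 of [19] states that, with probability at least $1-Ce^{-cn}$,
$$
\|Xx\|/\sqrt n\ge\|x\|/4-9\sqrt{\log p/n}\,\|x\|_1\quad\text{for all }x\in\mathbb R^p.
$$
Apply this to $x=\Delta z$ with $z\sim N(0,I_m)$. Taking $L^2$ norms in $z$ and using Minkowski's inequality gives (ii).

Given $X$, the vector $\mathcal E^TQX_j$ is $N(0,\|QX_j\|^2\Sigma_{\mathcal E})$. By Gaussian concentration its norm exceeds $n\lambda_1^\circ/4$ with probability at most $p^{-2}$. A union bound gives (iii). ∎

### C.2. Outlying singular values

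We need the location of the outliers with exponentially small failure probability, for every aspect ratio. The proof uses block bidiagonalization, as in [5]. Let $\Sigma_\mu=\operatorname{diag}\{(1+\mu)I_K,\ I_{m-K}\}$.

**Lemma 2.** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $G$ be $N\times m$ standard Gaussian, let $1\le K\le c(N\wedge m)$, and let $\mu\ge\sqrt{m/N}$. With probability at least $1-Ce^{-c(N\wedge m)/2}$,*
$$
\sigma_K^2(G\Sigma_\mu^{1/2})\ge m+N+(1-\eta)(N\mu+m/\mu).
$$

*Proof.* Let $\ell=\lceil1/\eta\rceil$. Choose $c\le1/(\ell+1)$ so small that $\xi=(\sqrt\ell+2)\sqrt c\le\eta/18$.

Rotate the rows of $G$ so that its first $K$ columns become a positive semidefinite $K\times K$ block $\mathsf A_1$ above zeros. Next rotate the last $m-K$ columns so that their first $K$ rows become $(\mathsf B_1,0)$, with $\mathsf B_1\succeq0$. The lower right $(N-K)\times(m-K)$ matrix is again standard Gaussian. Perform this reduction $\ell$ times in all. The column rotations commute with $\Sigma_\mu$.

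It follows that $G\Sigma_\mu^{1/2}$ is orthogonally equivalent to a matrix whose first $\ell K$ rows form a block bidiagonal matrix $\mathsf J$. Its diagonal blocks are $\sqrt{1+\mu}\,\mathsf A_1,\mathsf A_2,\dots,\mathsf A_\ell$ and its superdiagonal blocks are $\mathsf B_1,\dots,\mathsf B_\ell$. The matrices $\mathsf A_i^2$ and $\mathsf B_i^2$ are standard Wishart, with $N-(i-1)K$ and $m-iK$ degrees of freedom.

By (C.1), with probability at least $1-4\ell e^{-c(N\wedge m)/2}$,
$$
\|\mathsf A_i-\sqrt NI\|\vee\|\mathsf B_i-\sqrt mI\|\le\xi\sqrt{N\wedge m}\quad\text{for all }i\le\ell.
$$
Let $\varrho=\sqrt{m/N}/\mu\le1$. Let $\Gamma$ be the adjacency matrix of the path on $\ell$ vertices plus $\varrho^{-1}e_1e_1^T$. Multiplying out the blocks gives
$$
\big\|\mathsf J\mathsf J^T-\{(m+N)I+\sqrt{mN}\,\Gamma\}\otimes I_K\big\|
\le3\xi N\mu+12\xi\sqrt{mN}\le9\xi(N\mu+m/\mu).
$$
For $x=(1,\varrho,\dots,\varrho^{\ell-1})^T$ we have $\Gamma x=(\varrho+\varrho^{-1})x-\varrho^\ell e_\ell$. Hence
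$$
\sqrt{mN}\,\frac{x^T\Gamma x}{\|x\|^2}\ge\sqrt{mN}\Big(\varrho+\frac1\varrho-\frac1\ell\Big)\ge\Big(1-\frac\eta2\Big)(N\mu+m/\mu).
$$
Restricting $\mathsf J\mathsf J^T$ to the $K$-dimensional space $x\otimes\mathbb R^K$ completes the proof. ∎

### C.3. Uniformity over the selected features

Let $\tau=1$, $q\ge s$ and $q\log p=o(n)$. Condition on $X$ and let $S$ be the row support of $\Psi$. Rotate the responses so that $\Sigma_{\mathcal E}$ is diagonal with decreasing entries, and write $\mathcal E=G\Sigma_{\mathcal E}^{1/2}$ with $G$ standard Gaussian.

For each $|T|\le q$, choose a projection $\Pi_T$ of rank $k=2q+K$, not depending on $G$, whose range contains the columns of $X_{S\cup T}$ and of $XA$. Then $(I-\Pi_T)Y=(I-\Pi_T)\mathcal E$, so
$$
R_T^TR_T\succeq R_{S\cup T}^TR_{S\cup T}\succeq\mathcal E^T(I-\Pi_T)\mathcal E. \tag{C.2}
$$
By monotonicity it suffices to consider nonempty $T$, of which there are at most $p^q$. By (C.1), with probability at least $1-e^{-m/2}$, all of them satisfy
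$$
\|\Pi_TG\|\le2\sqrt m+\sqrt k+\sqrt{2q\log p}. \tag{C.3}
$$

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. If $K\ge1$ and $\Lambda_K\ge(1+\varepsilon)\bar\mu(q)$, then with high probability*
$$
\min_{|T|\le q}\sigma_K^2(R_T)\ge(\sqrt m+\sqrt n)^2+\frac{\varepsilon^2}4\big(\sqrt{mn}+q\log p\big).
$$

*Proof.* Write $\bar\mu=\bar\mu(q)$, $\mu=(1+\varepsilon)\bar\mu$ and $f=n\mu+m/\mu$. Since $m/\bar\mu\le n\bar\mu$,
$$
f-(n\bar\mu+m/\bar\mu)\ge\frac{\varepsilon^2}{1+\varepsilon}\,n\bar\mu\ge\frac{\varepsilon^2}4(n\bar\mu+m/\bar\mu).
$$
By (4.1), $f\ge(2+\varepsilon^2/2)(\sqrt{mn}+q\log p)$. Also $\mathcal E\mathcal E^T\succeq G\Sigma_\mu G^T$. In view of (C.2), it suffices to show that for each fixed $\eta\in(0,1)$, with high probability,
$$
\min_T\sigma_K^2\big\{(I-\Pi_T)G\Sigma_\mu^{1/2}\big\}\ge m+n+(1-\eta)f-2q\log p-o(f). \tag{C.4}
$$
Passing to subsequences, we may assume that $m/n$ is bounded away from zero or tends to zero.

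Suppose first that $m\gtrsim n$. Apply Lemma 2 to each $T$ with $N=n-k$, noting that $\mu\ge\sqrt{m/N}$ for large $n$. A union bound is allowed because $q\log p=o(N\wedge m)$. Replacing $N$ by $n$ in the conclusion costs at most $k(1+\mu)=o(f)$. This gives (C.4).

Suppose next that $m=o(n)$. Apply Lemma 2 once, with $N=n$. By Weyl's inequality, inserting $I-\Pi_T$ lowers $\sigma_K^2$ by at most $(1+\mu)\|\Pi_TG\|^2$. Here $m+k=o(f)$ and $q\log p\le f$, so (C.3) gives
$$
\|\Pi_TG\|^2\le2q\log p+o(f).
$$
It also gives $\|\Pi_TG\|^2=o(n)$, and hence $\mu\|\Pi_TG\|^2=o(f)$. This proves (C.4). ∎
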